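# The Convergence Rates of Value Iteration Are the Upper Semicomputable Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Iteration (VI) often converges in span faster than the discount factor $\gamma$ suggests. We determine which numbers its exact rate can be. For Markov Decision Processes (MDPs) with rational data, the rates are precisely the upper semicomputable reals in $[0,\gamma]$. Every such number below $\gamma$ is attained by an MDP with only two policies, positive transition probabilities and a unique optimal policy. Five states are enough for an uncomputable rate. No algorithm distinguishes rate $0$ from rate $0.99\gamma$, and the only nontrivial decidable question about the rate is whether it is smaller than $\gamma$. The proofs start from the fact that the rotation component of VI can be, up to scale, any piecewise linear homogeneous map.

## 1 Introduction

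### 1.1 History of the Subject and Previous Works

Value Iteration goes back to Bellman (1957). Each iteration shrinks the error by a factor of at most $\gamma$. Adding a constant to all values does not change the greedy policy, so the relevant measure of the error is its span, and the span often decays much faster.

The search for this faster rate has a long history. Morton and Wecker (1977) related it to the ergodic properties of the policies that VI selects. Schweitzer and Federgruen (1977, 1979) characterized convergence in the undiscounted case and proved that it is geometric. Puterman (1994, Section 6.6) presents bounds based on ergodicity coefficients. Recent analyses include Mustafin et al. (2024) and Lee (2026).

Our starting point is the work of Mustafin, Pakharev, Olshevsky and Paschalidis (2025). They view a value vector as a hyperplane and attribute the extra convergence to its rotation. They prove that the asymptotic rate is below $\gamma$ when the optimal policy is unique, irreducible and aperiodic. They also introduce a transformation that replaces $\gamma$ in the usual guarantees by an effective discount factor $\gamma_{\rm eff}\le\gamma$.

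On the complexity side, Balaji et al. (2019) showed that finding the action chosen by VI at an iteration given in binary is EXPTIME-complete. Varonka and Watanabe (2025) studied whether an orbit of VI hits a given vector. Neither result concerns the rate.

The closest precedents for our results lie outside MDP theory. Blondel et al. (2001) used a theorem of Hooper (1966) to prove that stability of saturated linear systems is undecidable, and we use Hooper's theorem in the same way. Hochman and Meyerovitch (2010) proved that the entropies of multidimensional shifts of finite type are the nonnegative upper semicomputable numbers. Their theorem is the model for the form of ours.

### 1.2 Motivation and Contribution

The work on rates aims to close the gap between the speed that VI has and the speed that can be guaranteed. Its natural goal is the number $\rho(\mathcal M)$, the infimum of all $\omega>0$ for which some constant $C$ gives

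$$
\operatorname{sp}(V_t-V^*)\le C\,\omega^t\operatorname{sp}(V_0-V^*)\qquad\text{for all }V_0\text{ and }t. \tag{1}
$$

When $\rho>0$, reducing the error by a factor $\epsilon$ takes $(1+o(1))\log(1/\epsilon)/\log(1/\rho)$ iterations in the worst case.

If the MDP has one policy, $\rho/\gamma$ is the modulus of an eigenvalue. With several policies one might expect something like a joint spectral radius, which can still be computed to any accuracy (Berger and Wang, 1992). We show that no description of this kind exists.

A real number is **upper semicomputable** if it is the limit of a computable nonincreasing sequence of rationals. This class contains all computable numbers. It also contains uncomputable ones, such as the sum of $4^{-e}$ over the indices $e\ge1$ of non-halting programs. Our contributions are the following.

- **Classification (Theorem 5.3).** The rates of VI are exactly the upper semicomputable numbers in $[0,\gamma]$. All those below $\gamma$ occur in MDPs with a single binary choice, under the assumption of Mustafin et al. (2025).
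- **Five states (Theorem 4.3).** There is a five-state MDP whose rate is an uncomputable number.
- **The gap cannot be closed (Corollary 5.4).** Every algorithm that outputs valid upper bounds on the rate outputs at least $0.99\gamma$ on some MDP whose rate is $0$.
- **One decidable question (Corollary 5.5).** Whether $\rho<\gamma$ can be decided in polynomial time. No other nontrivial distinction between rates is decidable.

The same statements hold for the asymptotic rate once ties between optimal actions are allowed. For the classification, one tie suffices.

## 2 Mathematical Setting

### 2.1 Basic MDP Setting

An MDP $\mathcal M$ has a finite set $\mathcal S$ of $n$ states and a finite set $\mathcal A$ of actions. Each action $a$ belongs to one state $\operatorname{st}(a)$ and has a reward $r^a$ and a transition distribution $p^a$. A policy selects one action at each state. All data are rational, and a rational discount factor $\gamma\in(0,1)$ is fixed throughout. We call $\mathcal M$ **positive** if every entry of every $p^a$ is positive. Every policy of a positive MDP is irreducible and aperiodic.

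Standard VI is the iteration $V_{t+1}=TV_t$, where

$$
(TV)(s)=\max_{\operatorname{st}(a)=s}\big(r^a+\gamma\,p^a\cdot V\big).
$$

Its fixed point is $V^*$, and $\operatorname{sp}(V)=\max_sV(s)-\min_sV(s)$.

We use the normalization of Mustafin et al. (2025), which replaces $V$ by $V-V^*$ and each reward by the advantage of its action with respect to $V^*$. Then $V^*=0$, all rewards are nonpositive, and the optimal actions form the set $\mathcal A^*=\{a:r^a=0\}$. In particular, $\operatorname{sp}(TV)\le\gamma\operatorname{sp}(V)$.

### 2.2 Rates and Rotation Maps

The **rate** $\rho(\mathcal M)$ is defined by (1). The **asymptotic rate** is

$$
\rho_\infty(\mathcal M)=\sup_{V_0}\ \limsup_{t\to\infty}\ \operatorname{sp}(V_t-V^*)^{1/t}.
$$

Write $x^+=\max(x,0)$, applied coordinatewise, and $|x|$ for the maximum norm. A **PL map** is a map whose coordinates are expressions built from the input coordinates by addition, multiplication by rational constants, and positive parts. Maxima, minima and absolute values can be expressed in this way. Additive constants are not allowed, so PL maps are continuous and positively homogeneous.

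For a PL map $F:\mathbb R^d\to\mathbb R^d$, put $\|F\|=\max_{|x|\le1}|F(x)|$. The **growth rate** of $F$ is

$$
\lambda(F)=\lim_{t\to\infty}\|F^t\|^{1/t}=\inf_{t\ge1}\|F^t\|^{1/t}.
$$

The limit exists by submultiplicativity and does not depend on the norm. The next lemma is standard (cf. Mallet-Paret and Nussbaum, 2002).

**Lemma 2.1.** $\lambda(F)=\sup_x\limsup_t|F^t(x)|^{1/t}$.

*Proof.* See Appendix B.1. ∎

Let $\mathcal B\subseteq\mathcal A$ contain an action at every state, and put

$$
(T_{\mathcal B}V)(s)=\max\{p^a\cdot V:\ a\in\mathcal B,\ \operatorname{st}(a)=s\}.
$$

This operator commutes with adding constants. It therefore induces a PL map $R_{\mathcal B}$ on $\mathbb R^n/\mathbb R\mathbf 1$, where the span is a norm. We call $R_{\mathcal B}$ the **rotation map**, since it acts on the slope of the value hyperplane and ignores its height. Numbering the states $0,\dots,n-1$, we use the coordinates $x_i=V(i)-V(0)$.

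**Lemma 2.2.** For every MDP,

$$
\rho_\infty(\mathcal M)=\gamma\,\lambda(R_{\mathcal A^*}),\qquad
\rho(\mathcal M)=\gamma\max\{\lambda(R_{\mathcal A}),\lambda(R_{\mathcal A^*})\}.
$$

Both numbers are upper semicomputable and lie in $[0,\gamma]$.

*Proof.* See Appendix B.2. ∎

The map $R_{\mathcal A}$ governs VI while the error is large compared with the action gaps, and $R_{\mathcal A^*}$ governs it once the error is small. If the optimal policy is unique, then $R_{\mathcal A^*}$ is linear, so $\rho_\infty$ is algebraic. In that case neither rate changes under small perturbations of the rewards.

## 3 Transformation of Piecewise Linear Maps into MDPs

The discount transformation of Mustafin et al. (2025) adds one linear function of $V$ to every action. This preserves spans because the same quantity is added at every state.

The same reasoning applies to a *maximum* of linear functions. Geometrically, we replace the action set of each state by its Minkowski sum with a common finite set. This removes every trace of convexity from the rotation map. Related offsets are used by Turakainen (1969) for linear maps and by Balaji et al. (2019) for straight-line programs.

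**Theorem 3.1.** Let $F:\mathbb R^d\to\mathbb R^d$ be a PL map. For every sufficiently small rational $\varepsilon>0$ there is a positive MDP with $d+1$ states such that $R_{\mathcal A}=\varepsilon F$, and $R_\pi=0$ for one of its policies $\pi$.

*Proof.* Every coordinate of $F$ can be written as $F_i=G_i-H_i$, where $G_i$ and $H_i$ are maxima of finitely many rational linear forms. Indeed, such differences are closed under linear combinations, and $(G-H)^+=\max(G,H)-H$. Define

$$
E_0(x)=\sum_{j=1}^dH_j(x)+\kappa|x|,\qquad E_i=F_i+E_0\quad(1\le i\le d).
$$

Each $E_i$ is a maximum of finitely many rational linear forms. For a large integer $\kappa$ all $E_i$ are nonnegative, so we may include the zero form in each list.

Let $\overline V$ be the mean of $V$. For each form $\ell$ in the list of $E_i$, create an action $a$ at state $i$ with

$$
p^a\cdot V=\overline V+\varepsilon\,\ell(x),\qquad x_j=V(j)-V(0).
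$$

The entries of $p^a$ sum to one and are positive for small $\varepsilon$. We have $(T_{\mathcal A}V)(i)=\overline V+\varepsilon E_i(x)$. Subtracting the value at state $0$ gives $R_{\mathcal A}=\varepsilon F$. The zero forms give the policy $\pi$. ∎

## 4 Value Iteration in Five-State MDPs

By Theorem 3.1, an uncomputable rate can be obtained from a PL map with an uncomputable growth rate. Simulating a computation along one orbit does not suffice for this. The rate is a supremum over all initial vectors, including those that encode nothing, so we must control every orbit.

A **marked machine** $\mathcal T$ is a deterministic one-tape Turing machine in which some control states are marked. Its head may move left, move right or stay, and it halts when no transition is defined. A **run** may start in any control state, with arbitrary symbols in all cells of a two-sided infinite tape. If $\mathcal T$ has an infinite run, define

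$$
f(\mathcal T)=\sup_{\text{infinite runs}}\ \limsup_{t\to\infty}\ \frac{\#\{\text{steps among the first }t\text{ taken from a marked state}\}}{t}.
$$

**Lemma 4.1.** Given a program listing positive rationals $1>f_0\ge f_1\ge\cdots$ with limit $f$, one can compute a marked machine that has an infinite run and satisfies $f(\mathcal T)=f$.

*Proof.* See Appendix B.3. ∎

The machine repeatedly increments a binary counter and takes a fixed number of marked steps per increment. A carry of length $k$ occurs with frequency $2^{-k-1}$, whatever the initial value of the counter. After such a carry, the machine waits for a time determined by its $k$-th approximation of $f$.

We next turn frequencies into growth rates. Encoding a tape by two real numbers is due to Moore (1990) and Koiran et al. (1994). We add one coordinate for scale and one that destroys every orbit leaving the simulation.

**Lemma 4.2.** Given a marked machine $\mathcal T$ and a rational $\theta\in(0,1]$, one can compute a PL map $F_\theta:\mathbb R^4\to\mathbb R^4$ with

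$$
\lambda(F_\theta)=
\begin{cases}
\theta^{1-f(\mathcal T)}&\text{if }\mathcal T\text{ has an infinite run},\\
0&\text{otherwise}.
\end{cases}
$$

For fixed $\mathcal T$, all the maps $F_\theta$ are given by one expression in which $\theta$ appears as a constant.

*Proof.* We may assume that $\mathcal T$ has a transition, since otherwise $F_\theta=0$ works.

*Step 1: encoding.* Number the control states by integers and let the alphabet be $\Gamma=\{0,\dots,|\Gamma|-1\}$. The maps

$$
\psi_a(x)=\frac{x+2a}{2|\Gamma|},\qquad a\in\Gamma,
$$

send $[0,1]$ onto disjoint closed subintervals. For a word $w$, let $\psi_w$ be the corresponding composition. The *address* of $x\in[0,1]$ is the longest word, finite or infinite, such that $x\in\psi_w([0,1])$ for all its finite prefixes $w$. Every infinite word is an address, and applying $\psi_w$ prepends $w$ to the address.

Write a configuration as $(q,a\sigma,b\sigma')$. Here $a\sigma$ is the tape from the head rightwards, and $b\sigma'$ is the rest of the tape read leftwards. A step leads to $(q',w\sigma,w'\sigma')$, where $q'$ and the finite words $w,w'$ depend only on $\iota=(q,a,b)$. For each $\iota$ with a defined transition, consider the affine map

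$$
g_\iota:\ \big(2q+\psi_a(x),\ \psi_b(y)\big)\longmapsto\big(2q'+\psi_w(x),\ \psi_{w'}(y)\big),\qquad x,y\in[0,1].
$$

The domains $D_\iota$ of these maps are disjoint compact rectangles.

Every infinite run gives an orbit that stays in $\bigcup_\iota D_\iota$. Conversely, along such an orbit both addresses are always nonempty and follow the rules of $\mathcal T$. Extending finite initial addresses arbitrarily gives an infinite run with the same sequence of control states.

*Step 2: weights.* Let $K_\iota=\{u(1,\xi):u\ge0,\ \xi\in D_\iota\}\subset\mathbb R^3$, and let $A_\iota$ be the linear map with $A_\iota(1,\xi)=(1,g_\iota(\xi))$. Let $e_\iota(v)\ge0$ be the largest violation by $v$ of the linear inequalities defining $K_\iota$. This PL function vanishes exactly on $K_\iota$.

Put $\theta_\iota=1$ if the control state of $\iota$ is marked, and $\theta_\iota=\theta$ otherwise. For $m\ge0$, let $\operatorname{clip}(v,m)$ truncate each coordinate of $v$ to $[-m,m]$. Define

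$$
G(v)=\sum_\iota\theta_\iota\operatorname{clip}\Big(A_\iota v,\ \big(|A_\iota v|-\Lambda e_\iota(v)\big)^+\Big).
$$

The rectangles are compact and disjoint, so we can compute an integer $\Lambda$ such that $\Lambda e_\iota(v)\ge|A_\iota v|$ on every $K_{\iota'}$ with $\iota'\ne\iota$. Then $G=\theta_\iota A_\iota$ on $K_\iota$. Moreover $|G(v)|\le C|v|$ everywhere, with $C=\sum_\iota\|A_\iota\|$. Neither $\Lambda$ nor $C$ depends on $\theta$.

*Step 3: removing all other orbits.* For $(v,z)\in\mathbb R^3\times\mathbb R$, put

$$
\zeta=2C|z|+\min_\iota e_\iota(v),\qquad m=(|G(v)|-\zeta)^+,
$$

$$
F_\theta(v,z)=\big(\operatorname{clip}(G(v),m),\ \min(\zeta,m)\big).
$$

If $\zeta=0$, then $z=0$, $v\in\bigcup_\iota K_\iota$ and $F_\theta(v,0)=(G(v),0)$.

Suppose $\zeta>0$. If $m=0$, the image is $0$. Otherwise the image $(v',z')$ has $|v'|=m$ and $z'>0$, and

$$
1\ \ge\ \frac{z'}{|v'|}=\min\Big(\frac{\zeta}{m},1\Big)\ \ge\ \frac{\zeta}{|G(v)|}\ \ge\ 2\,\frac{|z|}{|v|}.
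$$

From then on $\zeta$ stays positive, and the ratio $z/|v|$ at least doubles at every step until the orbit reaches $0$. The ratio cannot exceed $1$, so the orbit does reach $0$.

An orbit that never reaches $0$ therefore has $\zeta=0$ at all times. It follows an infinite run, and every infinite run arises in this way. Along such an orbit the norm is within constant factors of the first coordinate $u$. This coordinate is unchanged by marked steps and multiplied by $\theta$ at all others. Lemma 2.1 gives the formula. ∎

**Theorem 4.3.** Let $\omega>0$ be upper semicomputable. For every sufficiently small rational $\eta>0$ there is a positive five-state MDP with a unique optimal policy and $\rho=\eta\omega$. There is also a positive five-state MDP with $\rho_\infty=\eta\omega$. In particular, both rates can be uncomputable with five states.

*Proof.* Choose rationals $0<\alpha\le\omega<\beta$. The number

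$$
f=\frac{\log(\omega/\alpha)}{\log(\beta/\alpha)}\in[0,1)
$$

is upper semicomputable. Lemmas 4.1 and 4.2 with $\theta=\alpha/\beta$ give a PL map on $\mathbb R^4$ with growth rate $\theta^{1-f}=\omega/\beta$. Apply Theorem 3.1 with $\varepsilon=\eta\beta/\gamma$, so that $\gamma\lambda(R_{\mathcal A})=\eta\omega$.

For the first claim, give reward $0$ to the actions of $\pi$ and reward $-1$ to all others. For the second, give reward $0$ to all actions. Both claims follow from Lemma 2.2. ∎

## 5 Analysis of Value Iteration with Two Policies

### 5.1 Our Approach

The MDPs of Section 4 have many actions, and their rates are small. We remove both restrictions by reducing an arbitrary PL map to a scalar recurrence with a single nonlinearity:

$$
y_t=\Big(\sum_{h=1}^Jc_h\,y_{t-h}\Big)^+. \tag{2}
$$

Let $\lambda(c)$ be the growth rate of the map that advances the window $(y_{t-1},\dots,y_{t-J})$ by one step. By Lemma 2.1, it is the supremum of $\limsup_t y_t^{1/t}$ over all solutions.

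We write the PL map as a network and give each unit of the network its own time slot. Stelzer et al. (2021) fold a network into one delayed unit using time-dependent weights. The coefficients in (2) cannot depend on time, so the schedule must enforce itself from every initial condition. We achieve this by choosing slots with distinct differences and penalizing every other time difference.

**Lemma 5.1.** From an expression for a PL map $F:\mathbb R^d\to\mathbb R^d$, one can compute integers $N,J\ge1$ and rationals $c_1,\dots,c_J$ with

$$
\lambda(c)=\lambda(F)^{1/N}.
$$

If only the constants of the expression vary, within a bounded range, then $N$ and $J$ stay fixed and the $c_h$ stay bounded.

*Proof.*

*Step 1: a cyclic network.* Evaluate the expression one operation at a time. Store each number $w$ as the pair $(w^+,(-w)^+)$ and read it as the difference of the pair. This gives maps $z\mapsto(W_kz)^+$, for $k=0,\dots,P-1$, whose composition sends a pair of vectors with difference $x$ to $(F(x)^+,(-F(x))^+)$. We regard $W_k$ as leading from layer $k$ to layer $k+1$ modulo $P$.

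Insert identity layers so that $P\ge21$. Also insert two consecutive matrices

$$
U=\begin{pmatrix}I\\-I\end{pmatrix},\qquad U'=\begin{pmatrix}I&I\end{pmatrix}.
$$

They act on $z\ge0$ by $z\mapsto(z,0)\mapsto z$, so the composition is unchanged. The *reversed network* applies the transposed matrices in the opposite order, again with positive parts. There the same two layers act by $z\mapsto(z,z)\mapsto0$. Hence every trajectory of the reversed network is eventually zero.

*Step 2: slots and frames.* Number the units of all layers $1,\dots,g$, and let $\ell(i)$ be the layer of unit $i$. Put

$$
H=4^{g+1},\qquad N=PH,\qquad J=20H,\qquad d_i=\ell(i)H+4^i.
$$

Reducing modulo $H$ and reading base-four digits shows that

$$
d_{i_1}+d_{i_2}+d_{i_3}\equiv d_{j_1}+d_{j_2}+d_{j_3}\pmod N
\ \Longrightarrow\ \{i_1,i_2,i_3\}=\{j_1,j_2,j_3\}\text{ as multisets}. \tag{3}
$$

The same holds for sums of two terms.

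Call two times **compatible** if their difference is congruent modulo $N$ to some $d_i-d_j$. For a residue $\varphi$, the **forward frame** consists of the times congruent to some $\varphi+d_i$. The **backward frame** consists of those congruent to some $\varphi-d_i$. Times in one frame are pairwise compatible. We need two further facts.

**(a)** *Every pairwise compatible set lies in a frame.*

Translate the set so that it contains $0$. Each nonzero residue in it is $d_i-d_j$ for a unique pair $i\ne j$. Suppose the distinct residues $d_i-d_j$ and $d_k-d_l$ are compatible. By (3), $\{i,l,b\}=\{j,k,a\}$ as multisets for some $a,b$. If $i\ne k$ and $j\ne l$, then neither $i$ nor $l$ lies in $\{j,k\}$, and both would have to be matched with the single entry $a$. So $i=k$ or $j=l$.

Pairs that pairwise agree in a coordinate must all agree in the same coordinate. A common $j$ places the set in the forward frame with $\varphi=-d_j$. A common $i$ places it in the backward frame with $\varphi=d_i$.

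**(b)** *Two different frames share at most two residues.*

If their orientations agree, a common residue gives a representation of a fixed nonzero residue as $d_i-d_j$, and there is at most one. Otherwise it gives a representation of a fixed residue as $d_i+d_j$, and there are at most two ordered ones.

*Step 3: the coefficients.* An *edge* is a pair $(i,j)$ with $\ell(i)\equiv\ell(j)+1\pmod P$. Its weight $W(i,j)$ is the corresponding matrix entry, possibly zero. Its *lag* is

$$
h(i,j)=H+4^i-4^j\in(3H/4,\ 5H/4).
$$

We have $h(i,j)\equiv d_i-d_j\pmod N$, so different edges have different lags. Let $C=1+\sum_{(i,j)}|W(i,j)|$. For $1\le h\le J$ define

$$
c_h=\begin{cases}
W(i,j)&\text{if }h=h(i,j),\\
-C^{20}&\text{if }h\text{ is not compatible with }0,\\
0&\text{otherwise}.
\end{cases}
$$

The assertion about varying constants is clear from these formulas.

Suppose a sequence $y$ vanishes outside one frame. At a time in that frame, the coefficients $-C^{20}$ multiply only zeros. By uniqueness of differences, an edge lag joins two times of the frame only if they are slots of the two ends of that edge. So at the times of the frame, (2) has the following meaning.

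- In a forward frame, the vectors $(y_{\varphi+kH+4^i})_{\ell(i)\equiv k}$, indexed by $k$, form a trajectory of the network.
- In a backward frame, the vectors $(y_{\varphi+kH-4^i})_{\ell(i)\equiv-k}$ form a trajectory of the reversed network.

*Step 4: every solution settles into one frame.* Consider a solution of (2) that is not eventually zero. All times below are taken sufficiently large, so that all values involved are nonnegative and satisfy (2).

Call $t$ *active* if $y_t>0$. Its *parent* is a time $t-h$ maximizing $y_{t-h}$ over the edge lags $h$, with ties broken by a fixed rule. Write $t_0=t$ and let $t_{i+1}$ be the parent of $t_i$. Only edge lags can have positive coefficients, so

$$
0<y_{t_i}\le C\,y_{t_{i+1}}. \tag{4}
$$

We claim the following.

**(c)** *If $t$ and $u$ are active and $y_{u_1}\le y_{t_1}$, then $u$ is compatible with every $t_i\in[u-J,u)$ with $1\le i\le20$.*

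Otherwise, by (4), the sum in (2) at time $u$ would be at most

$$
Cy_{u_1}-C^{20}y_{t_i}\le Cy_{u_1}-Cy_{t_1}\le0,
$$

although $u$ is active.

Apply (c) with $u=t$, and likewise to the ancestors of $t$. It shows that $t_0,t_1,t_2,t_3$ are pairwise compatible. Their residues are distinct, so by (a) and (b) they lie in a unique frame $\Phi(t)$. The frames $\Phi(t)$ and $\Phi(t_1)$ share three residues, so they are equal.

Now let $t,u$ be active with $|t-u|\le5H$, and suppose $y_{u_1}\le y_{t_1}$. The bounds on the lags place $t_7,t_8,t_9$ in $[u-J,u)$. By (c) and (a), these three times and $u$ lie in one frame, which is $\Phi(t)$ by (b). By symmetry,

$$
t,u\text{ active and }|t-u|\le5H\quad\Longrightarrow\quad u\in\Phi(t)\ \text{ or }\ t\in\Phi(u). \tag{5}
$$

Finally let $t<u$ be consecutive active times. The parent of $u$ is active, so $u-t<5H/4$. Suppose $\Phi(t)\ne\Phi(u)$. By (b), one of $t_0,t_1,t_2$ lies outside $\Phi(u)$, and one of $u_0,u_1,u_2$ lies outside $\Phi(t)$. These two times are less than $5H$ apart, which contradicts (5).

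Thus all late active times lie in one frame. It cannot be a backward frame, because the reversed network dies out. So the solution eventually follows the network, applying $F$ once every $N$ time steps. The values in the intermediate layers are bounded by a constant times those in layer $0$. Hence $\lambda(c)\le\lambda(F)^{1/N}$.

*Step 5: every network trajectory gives a solution.* Place a trajectory on a forward frame and put $y=0$ elsewhere. By Step 3, (2) holds at all large times in the frame.

Let $u$ be a large time outside the frame, and let $s=u-h$ maximize $y_{u-h}$ over the edge lags. If $y_s=0$, the sum in (2) at $u$ is nonpositive. If $y_s>0$, then $s$, its parent and its grandparent lie in the frame and in $[u-J,u)$. By (4), their values are at least $C^{-2}y_s$. By (a) and (b), one of them is incompatible with $u$. The sum at $u$ is then at most $Cy_s-C^{18}y_s\le0$.

So (2) holds at $u$ as well, and a tail of $y$ is a solution. Lemma 2.1 gives $\lambda(c)\ge\lambda(F)^{1/N}$. ∎

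### 5.2 Convergence Analysis

An MDP can implement (2) with a chain of states that stores the window and one binary choice that takes the positive part. Stretching the recurrence in time makes its coefficients small enough to fit into transition probabilities.

**Lemma 5.2.** Given a marked machine $\mathcal T$ and rationals $0<\alpha\le\beta<1$, one can compute a positive MDP with exactly two policies such that

$$
\lambda(R_{\mathcal A})=
\begin{cases}
\alpha(\beta/\alpha)^{f(\mathcal T)}&\text{if }\mathcal T\text{ has an infinite run},\\
0&\text{otherwise}.
\end{cases}
$$

With one choice of rewards, the optimal policy is unique and $\rho=\gamma\lambda(R_{\mathcal A})$. With all rewards zero, $\rho_\infty=\rho=\gamma\lambda(R_{\mathcal A})$.

*Proof.* Apply Lemma 5.1 to the maps $F_\theta$ of Lemma 4.2. The integers $N,J$ do not depend on $\theta\in(0,1]$, and $\sum_h|c_h|$ is bounded by a constant $B$ independent of $\theta$.

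For an integer $L\ge1$, take $\theta=(\alpha/\beta)^{NL}$. Define a recurrence of length $LJ$ by $\tilde c_{Lh}=\beta^{Lh}c_h$, with all other coefficients zero. A sequence $\tilde y$ solves it exactly when $\beta^{-t}\tilde y_t$ consists of $L$ interleaved solutions of (2). Therefore

$$
\lambda(\tilde c)=\beta\,\lambda(F_\theta)^{1/(NL)},
$$

which is the value in the statement, for every $L$.

Fix a rational $\mu\in(\beta,1)$ and choose $L$ so that

$$
\sum_{j=1}^{LJ}|\tilde c_j|\,\mu^{1-j}<\frac{1-\mu}{LJ+1}. \tag{6}
$$

Such an $L$ can be found by search, because the left side is at most $B(\beta/\mu)^L$.

The MDP has states $0,1,\dots,LJ$. State $1$ has two actions $a$ and $b$, and every other state has one. We specify each transition vector $p$ by the linear function $p\cdot V$, with $x_j=V(j)-V(0)$:

$$
\begin{array}{ll}
\text{state }0: & \mu V(0)+(1-\mu)\overline V,\\[2pt]
\text{state }1,\text{ action }a: & \mu V(0)+(1-\mu)\overline V,\\[2pt]
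\text{state }1,\text{ action }b: & \mu V(0)+(1-\mu)\overline V+\sum_j\tilde c_j\mu^{1-j}x_j,\\[2pt]
\text{state }j\ge2: & \mu V(j-1)+(1-\mu)\overline V.
\end{array}
$$

The entries of each vector sum to one, and they are positive by (6). The rotation map is

$$
x_1'=\Big(\sum_j\tilde c_j\mu^{1-j}x_j\Big)^+,\qquad x_j'=\mu x_{j-1}\quad(j\ge2).
$$

The substitution $x_j=\mu^{j-1}\tilde y_{t-j}$ turns it into the window map of the stretched recurrence. Hence $\lambda(R_{\mathcal A})=\lambda(\tilde c)$.

The rotation map of the policy that uses $a$ is a nilpotent shift. Give $b$ reward $-1$ and all other actions reward $0$, so that this policy is the unique optimal one. The claims for both choices of rewards now follow from Lemma 2.2. ∎

**Theorem 5.3.** For a real number $\omega$, the following are equivalent:

1. $\omega=\rho(\mathcal M)$ for some MDP with rational data and discount factor $\gamma$.
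2. $\omega=\rho_\infty(\mathcal M)$ for some such MDP.
3. $\omega$ is upper semicomputable and $0\le\omega\le\gamma$.

If $\omega<\gamma$, the MDP can be taken positive and with exactly two policies. In statement 1 it can then also be taken to have a unique optimal policy.

For $0<\omega<\gamma$, the MDP can be computed from a positive rational lower bound on $\omega$ and a program listing rationals $\gamma>\omega_0\ge\omega_1\ge\cdots$ with limit $\omega$.

*Proof.* By Lemma 2.2, each of statements 1 and 2 implies statement 3.

Conversely, the value $\gamma$ is attained by an MDP with two absorbing states. The value $0$ is attained by applying Lemma 5.2 to a machine with no infinite run.

For $0<\omega<\gamma$, choose rationals with $0<\alpha\le\omega/\gamma$ and $\omega_0/\gamma<\beta<1$. Put

$$
f=\frac{\log\big(\omega/(\gamma\alpha)\big)}{\log(\beta/\alpha)}\in[0,1).
$$

From the $\omega_j$ we can compute positive rationals below $1$ that decrease to $f$. Lemma 4.1 gives a machine with $f(\mathcal T)=f$. Lemma 5.2 then gives the required MDPs, with rate $\gamma\alpha(\beta/\alpha)^f=\omega$. ∎

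The next two corollaries use the following published result.

**Hooper's theorem (Hooper, 1966).** It is undecidable whether a given Turing machine has an infinite run, where the run may start in any control state with any infinite tape contents.

**Corollary 5.4.** Fix a rational $\beta\in(0,1)$. No algorithm distinguishes $\rho=0$ from $\rho=\beta\gamma$, even for positive two-policy MDPs with a unique optimal policy. Consequently:

- Every algorithm that always outputs a rational upper bound on $\rho$ outputs at least $\beta\gamma$ on some such MDP with $\rho=0$.
- No algorithm approximates $\rho$ within any fixed additive error smaller than $\gamma/2$.

The same holds for $\rho_\infty$ on positive MDPs with two policies, both optimal.

*Proof.* Apply Lemma 5.2 with $\alpha=\beta$ to an arbitrary Turing machine. The rate is $\beta\gamma$ if the machine has an infinite run, and $0$ otherwise. Hooper's theorem gives the main claim.

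An upper bound that fell below $\beta\gamma$ on all these MDPs of rate $0$ would distinguish the two cases. So would an approximation with error $\epsilon<\gamma/2$, once $\beta$ is chosen with $\beta\gamma>2\epsilon$. ∎

The error $\gamma/2$ is achieved by ignoring the MDP and always answering $\gamma/2$.

**Corollary 5.5.** Let $X\subseteq\mathbb R$. The problem "is $\rho(\mathcal M)\in X$?" is decidable if and only if $X$ contains all or none of the upper semicomputable numbers in $[0,\gamma)$. When it is decidable, it is decidable in polynomial time. The same holds for $\rho_\infty$.

*Proof.* If $X$ contains all or none of these numbers, the answer depends only on whether the rate equals $\gamma$. Appendix A.1 decides this in polynomial time.

Suppose next that $X$ contains exactly one of two upper semicomputable numbers $0<\omega<\omega'<\gamma$. Fix computable sequences $\omega_j$ and $\omega_j'$ below $\gamma$ that decrease to them. Given a program $e$, form the sequence whose $j$-th term is $\min(\omega_j,\omega_j')$ if $e$ halts within $j$ steps, and $\omega_j'$ otherwise. Theorem 5.3 computes from it an MDP whose rate is $\omega$ if $e$ halts, and $\omega'$ if it does not. So the problem is undecidable.

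In the remaining case, $X$ separates $0$ from all upper semicomputable numbers in $(0,\gamma)$. Then Corollary 5.4 applies. ∎

## 6 Conclusion

We have characterized the numbers that occur as convergence rates of Value Iteration. With one policy the rate is algebraic, and one additional action allows every upper semicomputable number below $\gamma$. Upper bounds can be improved indefinitely by examining more iterations, but no algorithm can tell in general how far they are from the truth. This applies to every computable guarantee, including those based on $\gamma_{\rm eff}$, ergodicity coefficients or joint spectral radii.

Our MDPs are specially constructed, and we make no claim about typical instances. With two states the rotation map acts on a line, so $\rho^2$ is rational. We leave open whether three or four states allow an uncomputable rate.

# Supplementary Materials

## A Additional Notes

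### A.1 Deciding Whether the Rate Is Below $\gamma$

The following criterion belongs to the classical theory of undiscounted VI (Schweitzer and Federgruen, 1977, 1979; Akian and Gaubert, 2003). We include a direct proof.

Given $\mathcal B$, draw an arc $s\to s'$ if some action of $\mathcal B$ at $s$ reaches $s'$ with positive probability. Fix a strongly connected component $Z$ with no outgoing arcs. A **trap** is a nonempty set of states, each of which has an action in $\mathcal B$ supported on that set.

**Lemma A.1.** $\lambda(R_{\mathcal B})<1$ if and only if $Z$ is aperiodic and $\mathcal S\setminus Z$ contains no trap.

*Proof.* If $Z$ is periodic, start from the indicator of one of its cyclic classes. On $Z$, every iterate under $T_{\mathcal B}$ is again the indicator of a cyclic class. If there is a trap outside $Z$, start from the indicator of $\mathcal S\setminus Z$. Every iterate is $0$ on $Z$ and $1$ on the trap. In both cases the span stays equal to $1$.

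Now assume both conditions. Put $Q_0=\mathcal S\setminus Z$, and let $Q_{j+1}$ consist of the states of $Q_0$ that have an action in $\mathcal B$ supported on $Q_j$. These sets decrease, and a nonempty limit would be a trap. So $Q_n=\emptyset$.

Every state can reach $Z$, since those that cannot would form a trap. By aperiodicity there is $t\ge n$ such that every state has a walk of length exactly $t$ to every state of $Z$.

Let $\min V=0$ and $\max V=1$. If $V$ is positive somewhere on $Z$, then $T_{\mathcal B}^tV$ is positive everywhere. Otherwise all iterates vanish on $Z$. By induction, $T_{\mathcal B}^jV$ can then equal $1$ only on $Q_j$, so $T_{\mathcal B}^tV<1$ everywhere. In both cases $\operatorname{sp}(T_{\mathcal B}^tV)<1$. By compactness, $R_{\mathcal B}^t$ has norm below $1$ with respect to the span. ∎

The set $\mathcal A^*$ can be found by linear programming, and both conditions of the lemma can be checked in polynomial time. By Lemma 2.2, checking them for $\mathcal A$ and $\mathcal A^*$ decides whether $\rho<\gamma$ and whether $\rho_\infty<\gamma$.

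### A.2 Stability with a Single Nonlinearity

Blondel and Tsitsiklis (1999) proved that stability is NP-hard for systems that are linear on each of two half-spaces. The window map of (2) is such a system, and it is also continuous.

**Corollary A.2.** Given rationals $c_1,\dots,c_J$, it is undecidable whether every solution of (2) tends to zero.

*Proof.* Apply Lemmas 4.2 and 5.1 with $\theta=1$, and replace $c_h$ by $2^hc_h$. The growth rate is $2$ if the machine has an infinite run, and $0$ otherwise. Now apply Lemma 2.1 and Hooper's theorem. ∎

## B Proofs

### B.1 Proof of Lemma 2.1

The supremum is clearly at most $\lambda(F)$. Let $\omega$ exceed it. Every unit vector $x$ has a time $k\ge1$ with $|F^k(x)|<\omega^k$, and the same $k$ works in a neighborhood of $x$. By compactness, all these times can be chosen at most some $k_0$.

By homogeneity, we can cut any finite orbit into blocks such that a block of length $k\le k_0$ multiplies the norm by at most $\omega^k$, with fewer than $k_0$ steps left over. Hence $\|F^t\|\le C\omega^t$ for a constant $C$, and $\lambda(F)\le\omega$. ∎

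### B.2 Proof of Lemma 2.2

In this proof, norms of rotation maps are taken with respect to the span.

Let $\Delta$ be the smallest value of $|r^a|$ over $a\notin\mathcal A^*$, with $\Delta=\infty$ if there is no such action. If $\operatorname{sp}(V)\le\Delta$, then at each state an optimal action attains the maximum in $TV$. The span never increases, so

$$
T^kV=\gamma^kT_{\mathcal A^*}^kV\qquad\text{whenever }\operatorname{sp}(V)\le\Delta. \tag{7}
$$

Every orbit enters this region, and every direction occurs in it. Lemma 2.1 gives $\rho_\infty=\gamma\lambda(R_{\mathcal A^*})$. Clearly $\rho\ge\rho_\infty$.

Put $B=\max_a|r^a|/(1-\gamma)$. By induction, $|T^kV-\gamma^kT_{\mathcal A}^kV|\le B$ for all $V$ and $k$. Therefore

$$
\big|\operatorname{sp}(T^kV)-\gamma^k\operatorname{sp}(T_{\mathcal A}^kV)\big|\le2B. \tag{8}
$$

Scaling $V$ to infinity shows that (1) implies $\gamma^k\|R_{\mathcal A}^k\|\le C\omega^k$ for all $k$. So $\rho\ge\gamma\lambda(R_{\mathcal A})$.

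Conversely, let $\omega>\gamma\max\{\lambda(R_{\mathcal A}),\lambda(R_{\mathcal A^*})\}$. Choose $k$ with $\gamma^k\|R_{\mathcal B}^k\|\le\omega^k/2$ for both $\mathcal B=\mathcal A$ and $\mathcal B=\mathcal A^*$. By (7) and (8),

$$
\operatorname{sp}(T^kV)\le\omega^k\operatorname{sp}(V)\qquad\text{unless}\quad\Delta<\operatorname{sp}(V)<4B/\omega^k.
$$

Cut an orbit into blocks of length $k$. Each step multiplies the span by at most $\gamma$. So the number of blocks starting in the exceptional range is bounded independently of $V_0$, and these blocks do not increase the span. This proves (1) for $\omega$.

Finally, each $\|R_{\mathcal B}^t\|$ is a rational number in $[0,1]$ that can be computed by finitely many linear programs. So $\lambda(R_{\mathcal B})=\inf_t\|R_{\mathcal B}^t\|^{1/t}$ is upper semicomputable and lies in $[0,1]$. The last claim follows. ∎

### B.3 Proof of Lemma 4.1

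*Step 1: waiting times.* Choose a positive integer $\nu\ge f_0/(1-f_0)$ and put

$$
Y=\frac{\nu}{f}-\nu-1\in[0,\infty],
$$

with $Y=\infty$ if $f=0$. From the $f_j$ we obtain a Turing machine that prints, in binary, a nondecreasing sequence of nonnegative dyadic rationals tending to $Y$. Let $Y_k$ be the last number it has fully printed within $k$ steps, or $0$ if there is none. Put $S_{-1}=0$ and

$$
n_k=\min\left\{2^k,\ \left\lfloor\frac{2^k(Y_k-S_{k-1})}{k+2}\right\rfloor\right\},\qquad S_k=S_{k-1}+(k+2)2^{-k}n_k.
$$

By induction, $n_k\ge0$ and $S_k\le Y_k$. For each $k$, either $S_k\ge S_{k-1}+1$ or $S_k>Y_k-(k+2)2^{-k}$. If the first alternative occurs infinitely often, then $S_k\to\infty$ and $Y=\infty$. Otherwise the second holds for all large $k$. In both cases

$$
\sum_{k\ge0}(k+2)2^{-k}n_k=Y. \tag{9}
$$

All numbers in this recursion have $O(k+1)$ bits, so $n_k$ can be computed in time polynomial in $k$ and space $O(k+1)$. Pack a constant number of symbols into each cell. This gives a one-tape machine $E$ that starts on a blank segment of $k+2$ cells with flagged ends, never leaves it, and writes $n_k$ in fewer than $(k+2)^c$ steps. Both $E$ and the integer $c$ can be computed from the given program. Define

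$$
M=\sum_{k\ge0}(k+2)2^{-k}\big((k+2)^c+2\big). \tag{10}
$$

This is a computable positive integer. Indeed, every polynomial in $k$ with integer coefficients is an integer combination of the $\binom kj$, and $\sum_k\binom kj2^{-k}=2$.

*Step 2: the machine.* The machine $\mathcal T$ works in rounds. Call the cell under the head at the start of a round cell $0$. A *sweep* of cells $0,\dots,k+1$ visits them from left to right and then from right to left, ending each pass with a stationary step. It takes exactly $2(k+2)$ steps. A round has five phases.

1. The machine passes through a chain of $\nu M$ marked states without moving. These are its only marked states, and other states lead into the chain only at its beginning.
2. It flags cell $0$ as the left end and moves right over plain symbols $1$ until it finds a plain $0$, which it flags as the right end. It halts if it meets any other symbol. If it has read $1^k0$, it replaces this word by $0^k1$, initializes all work tracks on the segment, and returns. This is one sweep.
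3. It makes exactly $(k+2)^c$ sweeps. Each simulates one step of $E$ on the work tracks, or none if $E$ has finished. The sweeps are counted on $c$ further tracks, each holding one token whose position is a digit in base $k+2$.
4. It counts $n_k$ down to zero, spending exactly $M$ sweeps on each decrement. Zero tests take no extra time, since the preceding sweep records their outcome in the control state.
5. One last sweep erases the work tracks and flags. It leaves the plain word $0^k1$ in cells $1,\dots,k+1$ and ends on cell $0$ in the first marked state.

The machine $E$ and the number $c$ do not depend on $M$, so the construction is not circular. A round with carry length $k$ takes

$$
L_k=\nu M+2(k+2)\big((k+2)^c+2+Mn_k\big)
$$

steps. By (9) and (10),

$$
\sum_{k\ge0}2^{-k-1}L_k=\nu M+M+MY=\frac{\nu M}{f}. \tag{11}
$$

*Step 3: no run has frequency above $f$.* A run with finitely many marked steps has frequency $0$. Any other infinite run eventually enters the first marked state. From then on it performs infinitely many complete rounds exactly as described, because each round initializes every work track it uses.

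Each round adds one to the binary counter to the right of cell $0$. This counter contains only plain binary digits, since a carry would eventually reach any other symbol and halt the machine. So carry length $k$ occurs exactly once in any $2^{k+1}$ consecutive rounds, and the first $j$ rounds take at least

$$
\sum_{k\ge0}\big\lfloor j/2^{k+1}\big\rfloor L_k
$$

steps. By (11) and Fatou's lemma, the lower limit of the average length of a round is at least $\nu M/f$. Each round has $\nu M$ marked steps, so the upper frequency of marked steps is at most $f$.

*Step 4: one run attains $f$.* Start in the first marked state on the all-zero tape. This run is infinite. Among its first $2^j-1$ rounds, carry length $k$ occurs $2^{j-k-1}$ times if $k<j$, and never otherwise. By (11), these rounds take at most $2^j\nu M/f$ steps. They contain $(2^j-1)\nu M$ marked steps. Letting $j\to\infty$ gives upper frequency at least $f$. Hence $f(\mathcal T)=f$. ∎
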